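# The Decidable Symmetric Classes of Horn Predicates with Subterm Tests

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Type inference, sorted unification and program analysis all need finite descriptions of infinite sets of terms. A formalism serves them if it is closed under intersection and has a decidable emptiness problem. Burghardt [4] compares such formalisms by reading them as classes of Horn programs. The main obstacle to expressiveness is a variable that occurs twice in a clause head, that is, an equality test between two subterms.

Regular tree automata correspond to clauses without tests. With tests between arbitrary positions, emptiness is undecidable [11]. With equality and disequality tests between brothers it is decidable [2], in exponential time [6]; the equality case corresponds to semi-linear term declarations [16]. Tests between first cousins suffice for undecidability [15]. These results leave open which tests are responsible.

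The class of [4] admits repeated variables that respect a global congruence on paths, but only one body atom per clause. A class without this limit that properly contains the semi-linear declarations is named there as a goal.

Other classes go beyond brothers by changing the kind of constraint. Deterministic reduction automata bound the number of equality tests along a path [8]. Reuß and Seidl use term constraints in place of paths [13]. Barguñó et al. combine brother tests with global constraints [1]. Automata with one memory compare the contents of an auxiliary store [5]. They are not closed under intersection, but some subclasses are [7].

This paper considers plain tests, usable any number of times. A test compares the subterm at a position $u$ of one argument with the subterm at a position $v$ of another. Call a set of tests a *spine set* if all its words $u,v$ are powers of a single argument number, as when only tails of lists are followed. We prove the following.

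- Every spine set gives a class that is closed under Boolean operations and has decidable emptiness. Negated tests, tests of unequal depth and any number of body atoms are allowed.
- Among *symmetric* sets, in which each test may be applied to any two arguments, there is no other decidable case. Every other symmetric set is undecidable, even without negation.
- The same criterion holds without symmetry for tests of equal depth, provided that the terms are binary or all brother tests are present.
- In these settings, adding any further spine test to the brother tests makes emptiness Ackermann-hard when negation is allowed.

## 2 Overview

Let $\mathcal T$ be the set of ground terms over a finite ranked signature that contains a constant. Positions are words of positive integers, called *directions*, and $t|_u$ is the subterm of $t$ at position $u$. A *program* is a finite set of clauses of the form

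**1:** $\qquad p(f(x_1,\dots,x_n))\ \leftarrow\ L_1\wedge\dots\wedge L_r .$

The $x_i$ are distinct variables. Each $L$ is an atom $p'(x_i)$, a *test* $x_i|_u=x_j|_v$ with $i\ne j$, or the negation of a test. A test is true if both positions exist and carry the same term. We abbreviate it as $iu\approx jv$ and identify it with $jv\approx iu$.

A clause with a deeper, non-linear head and variables as body arguments is brought into this form by auxiliary predicates. A variable occurring at $wiu$ and $wjv$ then gives the test $iu\approx jv$. As in [4], predicates with several arguments are encoded by a pairing symbol ":".

For a set $E$ of tests, $\mathrm{Sat}(E)$ is the following problem. Given a signature, a program using only tests from $E$, and a predicate $p$, does some term satisfy $p$? Its restriction to programs without negated tests is $\mathrm{Sat}^+(E)$.

**Definition 2.** A test $iu\approx jv$ is a *brother test* if $u=v=\varepsilon$. It is *level* if $|u|=|v|$. It is *over* $\{1,\dots,k\}$ if all its directions are at most $k$. A set $E$ of tests is

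1. *symmetric* if with $iu\approx jv$ it contains $i'u\approx j'v$ for all $i'\ne j'$;
2. a *spine set* if there is a direction $c$ such that $u,v\in c^*$ for all tests $iu\approx jv$ in $E$.

**Theorem 3.** *Let $E$ satisfy one of the following conditions:*

- *(a) $E$ is symmetric;*
- *(b) $E$ consists of level tests over $\{1,\dots,k\}$ and contains all brother tests over $\{1,\dots,k\}$;*
- *(c) $E$ consists of level tests over $\{1,2\}$.*

*Then:*

1. *If $E$ is a spine set, $\mathrm{Sat}(E)$ is decidable.*
2. *If $E$ is not a spine set, $\mathrm{Sat}^+(E)$ is undecidable, already over a fixed signature.*
3. *If $E$ is a spine set containing both a brother test and a test that is not a brother test, $\mathrm{Sat}(E)$ is Ackermann-hard.*

Part 1 needs none of (a)–(c), and we prove it for a larger class. Give each function symbol at most one *spine argument*. Write $t{\downarrow}$ for the spine argument of $t$, if there is one. A *spine program* has clauses of form 1 whose tests, possibly negated, are of two kinds:

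- $x_i{\downarrow}^a=x_j{\downarrow}^b$, where both sides are required to exist;
- $x_i\sqsubseteq x_j$, meaning that $x_i=x_j{\downarrow}^a$ for some $a\ge0$.

**Theorem 4.** *For a given signature and choice of spine arguments, the predicates defined by spine programs are effectively closed under conjunction, disjunction and complement. Satisfiability, and hence inclusion, is decidable for spine programs.*

Theorem 3.1 follows by taking argument $c$ as the spine argument of every symbol of arity at least $c$.

The *state* of a term is the set of predicates it satisfies. Let $Q$ be the finite set of all sets of predicates.

**Algorithm 5** (Boolean operations). The state of $f(t_1,\dots,t_n)$ is determined by $f$, the states of the $t_i$, and the truth values of the program's finitely many tests. Introduce a predicate for each state, and a clause for each combination of these data. The new predicates partition $\mathcal T$. Any Boolean combination of the old predicates is a union of new ones, and is defined by copying their clauses.

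For satisfiability, Section 3 associates with the program and the predicate $p$ an infinite system of inequalities over $\mathbb N\cup\{\infty\}$. Certain of its solutions, called *refuting*, show that $p$ is empty.

**Algorithm 6** (Satisfiability). Run two searches in parallel.

1. Enumerate the ground terms. Answer *true* if one satisfies $p$.
2. Enumerate the finite automata with output. Answer *false* if one describes a refuting solution.

Correctness is proved in Section 3 and termination in Section 4. Section 5 proves Theorem 3.3, and Sections 6 and 7 prove Theorem 3.2.

**Example 7.** Let the first argument be the spine argument of $s$ and of $push$.

$$
\begin{array}{ll}
nat(0) & nat(s(x))\leftarrow nat(x)\\
& le(x:y)\leftarrow nat(x)\wedge nat(y)\wedge x\sqsubseteq y\\
env(nil) & env(push(x,y))\leftarrow env(x)\wedge y\sqsubseteq x
\end{array}
$$

The predicate $env$ describes stacks in which each frame stores an earlier stack. The predicate $le$ is not definable with brother tests. Indeed, in any program with only brother tests two distinct numerals $x,y$ have the same state, and then so do $x:y$ and $y:x$. Thus spine programs properly extend the class of [2].

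There are four first-cousin tests on binary terms. By Theorem 3, each of $11\approx21$ and $12\approx22$ is decidable alone, but the two together are not. Each of $12\approx21$ and $11\approx22$ is undecidable alone. So is the deeper test $112\approx212$.

## 3 Terms as Nodes of the Spine Tree

Fix a spine program and a predicate $p$. Let $k\ge1$ bound the arities and let $m$ bound the exponents in the tests.

Add an element $\top$, and put $t{\downarrow}=\top$ if $t$ has no spine argument. This makes $\mathcal T\cup\{\top\}$ a tree with root $\top$, in which $t$ is a *successor* of $t{\downarrow}$. A node may have infinitely many successors. Let $cone(s)$ be the set of terms in the subtree rooted at $s$.

The *label* of a term is its state, and the label of $\top$ is $\top$. The *trace* of a node $s$ is the word in $Q^*$ formed by the states on the path from $\top$ to $s$. The trace of $\top$ is $\varepsilon$.

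A *placement* is a partial map $\xi$ from $\{1,\dots,k\}$ to $\mathcal T$. If its values lie in $cone(s)$, its *type at $s$* records:

- the domain of $\xi$ and the state of each $\xi(i)$;
- the distance of each $\xi(i)$ from $s$, cut off at $m+1$;
- the tuples $(i,a,j,b)$ with $a,b\le m$ and $\xi(i){\downarrow}^a=\xi(j){\downarrow}^b\in cone(s)$;
- the pairs $(i,j)$ with $\xi(i)\sqsubseteq\xi(j)$.

Let $\Theta$ be the finite set of all formally possible records with non-empty domain. The state of $f(t_1,\dots,t_n)$ is determined by $f$ and the type at $\top$ of the placement $i\mapsto t_i$.

The *shape* of $\xi$ at $s$ is a pair $(J,\sigma)$, where $J=\xi^{-1}(s)$. The set $\sigma$ contains one pair $(q,\theta)$ for each successor $s'$ of $s$ whose cone contains values of $\xi$. Here $q$ is the state of $s'$, and $\theta$ is the type at $s'$ of the part of $\xi$ lying in that cone. These types have disjoint non-empty domains, so different successors give different pairs.

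The type at $s$ is computable from the shape and the label of $s$. Old distances grow by one. Indices in $J$ get distance $0$ and the state of $s$. Unless $s=\top$, the tuples $(i,a,j,b)$ are added in which $a,b\le m$ are the new distances of $i,j$. The pairs $(i,j)$ with $i\in J$ are added.

Now let $\eta$ be a placement with values outside $cone(s)$. Repeating this computation from $s$ to $\top$ gives a partial map on $\Theta$. It sends the type at $s$ of a further placement, with domain disjoint from that of $\eta$, to the type at $\top$ of the union. This map, together with the domain of $\eta$, is the *context* of $\eta$ at $s$.

Let $K$ be the finite set of all formally possible contexts. At $\top$ only the empty placement is outside the cone; call its context $\kappa_0$. The context of $\eta$ at a successor of $s$ is determined by the label of $s$, the context at $s$ of the part outside $cone(s)$, and the shape at $s$ of the rest.

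We count in $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$, with $0\cdot\infty=0$. Vectors are ordered componentwise, $1_q$ denotes a unit vector, and subtraction is cut off at $0$. Let $F$ be a set of nodes that contains $\top$ and is closed under $\downarrow$. For $s\in F$ define three vectors:

- $out(s)\in\overline{\mathbb N}^\Theta$ counts the non-empty placements into $F\cap cone(s)$, by type;
- $in(s)\in\overline{\mathbb N}^K$ counts the placements into $F\setminus cone(s)$, by context;
- $new(s)\in\overline{\mathbb N}^Q$ counts the successors of $s$ whose arguments all lie in $F$, by state.

Suppose for the moment that $s$ has exactly $M_q$ successors of state $q$ in $F$, all with the same vector $out=o_q$. The number of placements of shape $(J,\sigma)$ is then

$$
\Pi_\sigma(M,o)=\prod_{q\in Q}M_q(M_q-1)\cdots(M_q-r_q+1)\ \cdot\prod_{(q,\theta)\in\sigma}o_{q,\theta},
$$

where $r_q$ is the number of pairs in $\sigma$ with first component $q$. Let $\ell$ be the label of $s$, and let $s'\in F$ be a successor of state $q$. Summing over shapes and contexts gives

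**8:**
$$
out(s)=\Phi^O_\ell(M,o),\qquad new(s)=\Phi^M_\ell(in(s),M,o),\qquad in(s')=\Phi^I_\ell(in(s),M-1_q,o).
$$

For $new(s)$ the sum runs over the symbols $f$, contexts and shapes that place exactly the arguments of $f$, put its spine argument at $s$, and yield the required state. For $s=\top$, the symbol must instead have no spine argument.

We need three properties of these maps. They are computable from the program. Each component of $\Phi^O_\ell$ is a finite sum of products $\Pi_\sigma$, and each component of $\Phi^M_\ell(I,\cdot,\cdot)$ or $\Phi^I_\ell(I,\cdot,\cdot)$ is a finite sum of products $I_\kappa\Pi_\sigma$. Finally, if $M$ and $o$ are only upper bounds for the actual counts, then 8 holds with $\le$; if they are lower bounds, it holds with $\ge$.

**Definition 9.** Let $\ell\in Q\cup\{\top\}$, $n\in\overline{\mathbb N}^K$ and $e\in\overline{\mathbb N}^{Q\times\Theta}$. The system $S(\ell,n,e)$ has unknown vectors $I(w),M(w),O(w)$ for every $w\in Q^*$. Put $o(w)=(O(wq))_{q\in Q}$. Let $\ell(w)$ be the last letter of $w$, with $\ell(\varepsilon)=\ell$. The inequalities are

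$$
\begin{aligned}
O(w)&\ge\Phi^O_{\ell(w)}(M(w),o(w)),\\
M(w)&\ge\Phi^M_{\ell(w)}(I(w),M(w),o(w)),\\
I(wq)&\ge\Phi^I_{\ell(w)}(I(w),M(w)-1_q,o(w)),\\
I(\varepsilon)&\ge n,\qquad o(\varepsilon)\ge e.
\end{aligned}
$$

A *goal type* has domain $\{1\}$ and a state containing $p$. A *refuting solution* is a solution of $S(\top,1_{\kappa_0},0)$ in which $O(\varepsilon)$ vanishes on all goal types.

**Lemma 10.** *The predicate $p$ is unsatisfiable if and only if there is a refuting solution.*

*Proof.* Suppose $p$ is unsatisfiable, and let $F$ be the whole tree. Then $new(s)$ counts all successors of $s$. Let $I(w),M(w),O(w)$ be the componentwise infima of $in(s),new(s),out(s)$ over the nodes $s$ with trace $w$, where $\inf\emptyset=\infty$. By the lower-bound form of 8 this is a solution. It is refuting because $O(\varepsilon)=out(\top)$.

Conversely, take a refuting solution. Let $F_0=\{\top\}$, and let $F_{h+1}$ consist of $\top$ and the terms whose arguments lie in $F_h$. We show by induction on $h$ that each node of $F_h$ with trace $w$ has at most $M(w)_q$ successors of state $q$ in $F_h$. This is clear for $h=0$.

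Assume it for $h$, and count in the finite tree $F_h$. The upper-bound form of 8 gives $out(s)\le O(w)$ by induction from the leaves. It then gives $in(s)\le I(w)$ by induction from the root, and finally $new(s)\le M(w)$. But $new(s)$ counts the successors of $s$ in $F_{h+1}$, and nodes outside $F_h$ have no successors there. This proves the claim for $h+1$.

In particular $out(\top)\le O(\varepsilon)$ in every $F_h$. So no term satisfies $p$. ∎

Call a solution *regular* if a finite automaton with output computes $(I(w),M(w),O(w))$ from $w$. One can decide whether a given automaton describes a refuting solution: let it also remember the last letter, and check the inequalities in its reachable states. Thus both answers of Algorithm 6 are correct. It remains to show that a refuting solution can be chosen regular.

## 4 Rounding Large Counts

We round every count above some threshold to $\infty$, a device familiar from coverability algorithms [9]. The difficulty is that the system both subtracts and feeds results back from $wq$ to $w$. What helps is that $M(w)_q-1$ is visible only inside one of $M(w)_q$ cones, and all these cones contribute to the result.

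The right-hand sides in Definition 9 are monotone and commute with suprema of increasing chains. So $S(\ell,n,e)$ has a least solution. It is the limit of *stages*: at stage $0$ all unknowns are $0$, and at the next stage each unknown becomes the maximum of its right-hand sides.

Write $z=(n,e)$, and let $G_\ell(z)$ be the vector $O(\varepsilon)$ in the least solution. The map $G_\ell$ is monotone, and $G_\ell(z)$ is the supremum of the $G_\ell(y)$ over all $y\le z$ with finite entries.

**Lemma 11.** *Let $g$ be a component of $G_\ell$. If $z$ has finite entries and $g(z-1_i)<g(z)$, then $g(z')\ge z'_i$ for every $z'\ge z$.*

*Proof.* Put $N=z'_i$. The *final value* of an expression is its value in the least solution for $z'$. An expression *rises* at a stage if its value at that stage is larger for $z$ than for $z-1_i$. A word $w$ is *heavy* if it has a prefix $vq$, possibly $w$ itself, such that $M(v)_q$ has final value at least $N$.

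We prove by induction on the stage: if $w$ is not heavy and a component $y$ of $I(w)$, $M(w)$ or $O(w)$ rises, then $y$ has final value at least $N$.

Nothing rises at stage $0$. If $y$ rises at a later stage, one of its right-hand sides rises at the stage before. If this right-hand side is a parameter, it is the $i$-th one, and we are done.

Otherwise one of its summands $P$ rises, where $P$ has the form $\Pi_\sigma$ or $I_\kappa\Pi_\sigma$. In particular the final value of $P$ is positive. The summand is built from $I(v)$, $M(v)$ and $o(v)$, where $w=vq$ if $y$ belongs to $I(w)$, and $w=v$ otherwise. The word $v$ is not heavy.

Some unknown $y'$ occurring in $P$ rises. The induction hypothesis applies to $y'$ unless $y'$ belongs to some $O(vq')$ with $vq'$ heavy. In that case $M(v)_{q'}$ has final value at least $N$, and $q'$ occurs in $\sigma$. So in every case one of the following has final value at least $N$:

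- a factor $I(v)_\kappa$ or $O(vq')_\theta$ of $P$;
- a number $M(v)_{q'}$ such that $q'$ occurs in $\sigma$.

The second of these is also a factor of $P$, except when $y$ belongs to $I(vq)$ and $q'=q$. That exception would make $w$ heavy. A positive product is at least each of its factors, so $P$, and hence $y$, has final value at least $N$. This completes the induction.

By assumption, the component $g$ of $O(\varepsilon)$ rises at some stage. The word $\varepsilon$ is not heavy, and the lemma follows. ∎

For a threshold $B\ge1$, put $\lceil x\rceil=x$ if $x<B$ and $\lceil x\rceil=\infty$ otherwise. Vectors are rounded componentwise.

**Lemma 12.** *There is a threshold $B$ such that $\lceil G_\ell(\lceil z\rceil)\rceil=\lceil G_\ell(z)\rceil$ for all $\ell$ and $z$.*

*Proof.* For a component $g$ of some $G_\ell$ and a coordinate $i$, let $U_{g,i}$ be the set of finite vectors $y$ with $g(y-1_i)<g(y)$. By Dickson's lemma, each of these finitely many sets has finitely many minimal elements. Let $B\ge1$ exceed all their entries.

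It suffices to round one coordinate at a time. Let $B\le z_i<\infty$, and obtain $z^+$ from $z$ by replacing $z_i$ with $\infty$. Suppose $g(z)<g(z^+)$. Then $g(y)>g(z)$ for some finite $y\le z^+$.

Lower the $i$-th entry of $y$ step by step until the vector is at most $z$. One of these steps lowers $g$, so $U_{g,i}$ has an element below $z^+$, and hence a minimal element $y'\le z^+$. Since $y'_i<B\le z_i$, we have $y'\le z$. Lemma 11 gives $g(z)\ge z_i\ge B$. Therefore $g(z)$ and $g(z^+)$ both round to $\infty$. ∎

**Lemma 13.** *If there is a refuting solution, there is a regular one.*

*Proof.* Fix $B$ as in Lemma 12. The states of the automaton are the finitely many pairs $(\ell,n)$ with $n=\lceil n\rceil$.

For each such pair, consider the vectors $e$ with $\lceil G_\ell(n,e)\rceil=\lceil G_\ell(n,0)\rceil$. Choose one for which the least solution $I^*,M^*,O^*$ of $S(\ell,n,e)$ has as many infinite entries in $o^*=o^*(\varepsilon)$ as possible.

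We claim that $o^*=\lceil o^*\rceil$. Replacing $e$ by $o^*$ does not change the least solution. By Lemma 12, $\lceil o^*\rceil$ is therefore also among the vectors considered. Its least solution has $o(\varepsilon)\ge\lceil o^*\rceil$, so the claim follows from maximality.

In state $(\ell,n)$ the automaton outputs

$$
I=n,\qquad M=M^*(\varepsilon),\qquad O=\lceil G_\ell(n,0)\rceil .
$$

On the letter $q$ it moves to $(q,\lceil I^*(q)\rceil)$. Let $o_q$ be the $O$-output of that state.

The part of $I^*,M^*,O^*$ on the words beginning with $q$ solves $S(q,I^*(q),0)$. Hence $G_q(I^*(q),0)\le O^*(q)$. By Lemma 12 and the claim,

$$
o_q=\lceil G_q(I^*(q),0)\rceil\le\lceil O^*(q)\rceil=O^*(q).
$$

Thus $o\le o^*$. Also $n\le I^*(\varepsilon)$, so monotonicity gives

$$
\begin{aligned}
O=\lceil O^*(\varepsilon)\rceil&\ge\Phi^O_\ell(M,o),\\
M&\ge\Phi^M_\ell(n,M,o),\\
\lceil I^*(q)\rceil&\ge\Phi^I_\ell(n,M-1_q,o).
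\end{aligned}
$$

Started in $(\top,\lceil1_{\kappa_0}\rceil)$, the automaton therefore describes a solution of $S(\top,1_{\kappa_0},0)$. By Lemma 12 its vector $O(\varepsilon)$ is $\lceil G_\top(1_{\kappa_0},0)\rceil$. If some solution is refuting, so is the least one, and rounding preserves zeros. ∎

Lemmas 10 and 13 show that Algorithm 6 terminates. The algorithm does not need to know $B$. This proves Theorem 4.

## 5 Counters as Sets of Terms

The subtraction in Definition 9 can be used to simulate counters.

A *reset machine* has finitely many counters and control states. Each control state $q$ has a set $succ(q)$ of successors and an operation $op(q)$, which is $inc_i$, $dec_i$ or $reset_i$. A decrement blocks if its counter is zero. The machine starts in $q_0$ with all counters zero. Deciding whether a given control state is reachable is Ackermann-hard, and in particular not primitive recursive [14]. By inserting resets of an unused counter, we may assume that each decrementing state has exactly one successor.

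*Proof of Theorem 3.3.* In the presence of a brother test, (c) is a special case of (b). We treat (b) first. Then $E$ contains a test $dc^n\approx d'c^n$ with $n\ge1$, and we may assume $d'\ne c$.

All symbols have arity $k$, except for a constant $\bot$. Define $\langle f;s,y\rangle$ by taking the term with top symbol $f$ that has $y$ as argument $d'$ and $s$ as every other argument, and wrapping it $n-1$ times in $x\mapsto g(x,\dots,x)$. Brother tests enforce this form. With $\pi(t)=t|_{c^n}$ we have $\pi(\langle f;s,y\rangle)=s$.

Write $s\sim y$ for "$\pi(s)=\pi(y)$ and $s\ne y$". At the symbol $f$, this is expressed by the given test and a negated brother test. Consider the following program.

**14:**
$$
\begin{array}{lll}
conf_{q_0}(\langle f_{q_0};\bot,\bot\rangle)\\
tok_i(\langle h;s,y\rangle)&\leftarrow conf_q(s)\wedge tok_i(y)\wedge s\sim y&\text{if } op(q)\ne reset_i\\
tok_i(\langle h;s,s\rangle)&\leftarrow conf_q(s)&\text{if } op(q)=inc_i\\
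conf_{q'}(\langle f_{q'};s,s\rangle)&\leftarrow conf_q(s)&\text{if } q'\in succ(q),\ op(q)\text{ no decrement}\\
conf_{q'}(\langle h;s,y\rangle)&\leftarrow conf_q(s)\wedge tok_i(y)\wedge s\sim y&\text{if } succ(q)=\{q'\},\ op(q)=dec_i
\end{array}
$$

By induction on terms, each term satisfies at most one $conf_q$ and at most one $tok_i$. For a term $s$ satisfying $conf_q$, let $val_i(s)$ be the number of terms $y\sim s$ satisfying $tok_i$. For the initial term all these numbers are $0$.

Let $s$ satisfy $conf_q$. The terms $t$ with $\pi(t)=s$ that satisfy $tok_i$ are the copies $\langle h;s,y\rangle$ of the terms counted by $val_i(s)$, with two exceptions. There are none if $op(q)=reset_i$, and there is one more if $op(q)=inc_i$.

Now consider the terms $t$ with $\pi(t)=s$ that satisfy some $conf_{q'}$.

- If $op(q)$ is not a decrement, there is one for each $q'\in succ(q)$. It satisfies no $tok_i$, so $val(t)$ is the result of applying $op(q)$ to $val(s)$.
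- If $op(q)=dec_i$, they are exactly the copies satisfying $tok_i$. They exist if and only if $val_i(s)>0$. Each counts all copies except itself, so $val(t)=val(s)-1_i$.

Hence the pairs $(q,val(s))$ with $conf_q(s)$ are exactly the reachable configurations. So $conf_q$ is satisfiable if and only if $q$ is reachable.

In case (a), $E$ contains all brother tests and all tests $ic^n\approx jc^{n'}$ for some $n\ge1$ and $n'\ge0$. Take $k=\max(c,2)$, $d=c$, and any other direction $d'\le k$. Give $h$ one more argument $z$. Require $z$ to begin with $n'$ wrappers $g$, and require

$$
s|_{c^n}=z|_{c^{n'}}\quad\text{and}\quad y|_{c^n}=z|_{c^{n'}}.
$$

Such a $z$ exists if and only if $\pi(s)=\pi(y)$, and it is then unique. All counts are therefore unchanged. ∎

## 6 Products Along Paths

A single arbitrary test need not let a program recognize a grid. We use a weaker property, namely that the tests connect the arguments of each term. It suffices to certify identities in a group. The induction below resembles Hata's connectedness criterion for self-similar sets [10].

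**Definition 15.** Let $D=\{1,\dots,k\}$. A *layered graph* consists of disjoint sets $V_0,V_1,\dots$, a root in $V_0$, and an edge from each $y\in V_\ell$ to a node $y\cdot d\in V_{\ell+1}$ for each $d\in D$. A test $iu\approx jv$ *holds at* $y$ if $y\cdot iu=y\cdot jv$.

1. A set of tests is *connected* if the pairs $\{i,j\}$ of its first directions form a connected graph on $D$.
2. The layered graph is *linked* by $E$ if, at each node, the tests of $E$ that hold there form a connected set.
3. It is *wide* if for every $L$ there are a number $N$, a function $x:V_N\cup\dots\cup V_{N+L}\to\mathbb R$, and two infinite paths from the root with the following properties. Within these layers, $x$ changes by at most $1$ along each edge, is at most $0$ on the first path, and is at least $L$ on the second.

**Lemma 16.** *If a finite set $E$ of level tests over $D$ links a wide graph, then $\mathrm{Sat}^+(E)$ is undecidable over a fixed signature.*

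*Proof.* There is a finitely presented group for which it is undecidable whether a word $W$ represents $1$ [3, 12]. Close its relators under inversion, and add $aa^{-1}$ and $a^{-1}a$ for each generator $a$. Then $W$ represents $1$ if and only if it arises from the empty word by inserting and deleting relators. Let $\rho$ bound the length of the relators. Let $\Gamma$ be the finite set of group elements of word length at most $2\rho+1$.

*The program.* The signature has a constant $\bot$ and a $k$-ary symbol $f_\gamma$ for each $\gamma\in\Gamma^k$. We regard $\gamma_d$ as the label of the edge from $f_\gamma$ to its $d$-th argument. Two kinds of predicates need no tests:

- $triv(t)$ says that all labels in $t$ are $1$;
- $path_{u,g}(t)$ says that position $u$ exists and the labels along it have product $g$.

The predicate $ok$ holds of all terms satisfying $triv$. It also holds of $f_\gamma(t_1,\dots,t_k)$ if all $t_d$ satisfy $ok$ and there is a connected $E'\subseteq E$ such that, for each test $iu\approx jv$ in $E'$,

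$$
t_i|_u=t_j|_v,\qquad path_{u,g}(t_i),\qquad path_{v,g'}(t_j)
$$

for some $g,g'$ with $\gamma_ig=\gamma_jg'$. Only finitely many $g,g'$ can occur. So this is a fixed finite program, independent of $W$.

The predicate $goal_W(t)$ says that $ok(t)$ holds and that $t$ has two paths from the root to a leaf, one with label sequence in $1^*$ and one with label sequence in $1^*W1^*$. Clauses for it are computable from $W$. We show that it is satisfiable if and only if $W$ represents $1$.

*Soundness.* Subterms of a term satisfying $ok$ also satisfy $ok$. We show by induction that in such a term $t$ all paths from the root to a leaf have the same product $val(t)$. This is clear if $triv(t)$ holds. Otherwise take a test $iu\approx jv$ of $E'$, with common subterm $t'$. Then

$$
\gamma_i\,val(t_i)=\gamma_i\,g\,val(t')=\gamma_j\,g'\,val(t')=\gamma_j\,val(t_j).
$$

As $E'$ is connected, all products $\gamma_d\,val(t_d)$ coincide, which proves the claim. If $goal_W(t)$ holds, its two paths show that $W$ represents $1$.

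*Completeness.* Suppose $W$ represents $1$. For large $L$ there are words $W_0=\varepsilon,W_1,\dots,W_L=W$ of length at most $L$, such that consecutive words are equal or differ by one relator. For $0\le j,\ell\le L$, let $H(j,\ell)$ be the group element represented by the first $\ell$ letters of $W_j$, or by all of $W_j$ if it is shorter. Then

$$
H(j,0)=H(j,L)=H(0,\ell)=1.
$$

In the word metric, $H(j,\ell)$ and $H(j,\ell+1)$ have distance at most $1$. Moreover, $H(j,\ell)$ and $H(j+1,\ell)$ have distance at most $2\rho$. To see this, compare the prefixes of $\alpha\beta$ and $\alpha r\beta$ for a relator $r$. For $\ell\le|\alpha|$ they are equal. For $|\alpha|<\ell\le|\alpha r|$, both extend $\alpha$ by at most $\rho$ letters. For larger $\ell$, deleting $r$ leaves two prefixes of $\alpha\beta$ whose lengths differ by at most $\rho$.

Take $N$, $x$ and the two paths for this $L$. For $y\in V_{N+\ell}$ with $0\le\ell\le L$, put

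$$
h(y)=H\bigl(\min(L,\max(0,\lfloor x(y)\rfloor)),\ \ell\bigr).
$$

In all other layers put $h(y)=1$. Then $h(y)^{-1}h(y\cdot d)\in\Gamma$ for every edge.

Let $m$ bound the lengths of the positions $iu,jv$ in $E$. Put $t(y)=\bot$ in layer $N+L+m$. In earlier layers put

$$
t(y)=f_\gamma(t(y\cdot1),\dots,t(y\cdot k)),\qquad\gamma_d=h(y)^{-1}h(y\cdot d).
$$

From layer $N+L$ on, these terms satisfy $triv$. For $y$ in an earlier layer we have $t(y)|_{iu}=t(y\cdot iu)$, and the labels along $iu$ have product $h(y)^{-1}h(y\cdot iu)$. So every test that holds at $y$ holds in $t(y)$, with equal products on both sides. As the graph is linked, all $t(y)$ satisfy $ok$.

The labels along the first path are all $1$. Those along the second form a word in $1^*W1^*$. Hence the term of the root satisfies $goal_W$. ∎

## 7 Wide Graphs for Tests Outside a Spine

**Lemma 17.** *Let $E$ be a set of level tests over $D=\{1,\dots,k\}$ that is not a spine set. Suppose that $k=2$, or that for all distinct $d,d'\in D$ the set $E$ contains a test of the form $dw\approx d'w$. Then a finite subset of $E$ links a wide graph.*

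*Proof.* At each node we colour the directions with $0$ and $1$, using both colours. Directions of the same colour will lead to the same node, so the tests $dw\approx d'w$ connect each colour class. For $k=2$ the classes are singletons. It thus suffices that, at each node, one of at most two fixed tests holds and has first directions of different colours.

Any two pairs of distinct directions can be separated by one colouring, since a graph with two edges is bipartite.

Suppose first that $E$ has a test $iu\approx jv$ such that $uv$ contains two different directions. Choose a colouring $\chi$ that separates these two and has $\chi(i)=0$ and $\chi(j)=1$. Use it at every node.

*Case 1: $\chi(u)\ne\chi(v)$.* Write $\chi(iu)=a_0\dots a_n$ and $\chi(jv)=b_0\dots b_n$. The polynomial $\sum_r(b_r-a_r)X^r$ has positive degree, constant term $1$, and leading coefficient $\pm1$. The product of its complex roots has modulus $1$, so it has a root $\lambda$ with $0<|\lambda|\le1$. Put

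$$
V_\ell=\{\ell\}\times\mathbb C,\qquad(\ell,z)\cdot d=(\ell+1,\ z+\chi(d)\lambda^\ell),
$$

with root $(0,0)$. By the choice of $\lambda$, the test holds at every node. The first path has colours $000\dots$, so $z=0$ on it.

If $|\lambda|<1$, let the second path have colours $100\dots$, so that $z=1$ on it from layer $1$ on. Take $x=L\operatorname{Re}z$, and $N\ge1$ with $L|\lambda|^N\le1$.

If $|\lambda|=1$, take $x=\operatorname{Re}z$. Let the second path use colour $1$ in layer $\ell$ exactly when $\operatorname{Re}\lambda^\ell\ge1/2$. This happens infinitely often, since the powers of $\lambda$ return arbitrarily close to $1$. So $x$ tends to infinity on this path, and any large $N$ will do.

*Case 2: $\chi(u)=\chi(v)$.* This word contains both colours. Exchanging the colours and the sides of the test if necessary, we may assume that it begins with $0^n1$, where $n\ge1$.

The nodes of layer $\ell$ are the triples $(\ell,r,x)$, where $r$ is a residue modulo $n+1$ and $x\in\mathbb N$. The root is $(0,0,0)$. Colour $0$ leads to $(\ell+1,r,x)$. Colour $1$ leads to

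$$
(\ell+1,\ \ell\bmod(n+1),\ x'),\qquad
x'=\begin{cases}x&\text{if }r\equiv\ell\pmod{n+1},\\x+1&\text{otherwise.}\end{cases}
$$

From any node, the colour sequences $0\,0^n1$ and $1\,0^n1$ lead to the same node, because their first and last letters are read in layers with the same residue. So the test holds everywhere. On the path $000\dots$ we have $x=0$, and on the path $111\dots$ the value $x$ tends to infinity.

*Case 3: there is no test as in Cases 1 and 2.* Since $E$ is not a spine set, it then contains tests

$$
ic^n\approx jc^n\quad\text{and}\quad i'c'^{\,n'}\approx j'c'^{\,n'}\qquad(c\ne c',\ \ n,n'\ge1).
$$

Choose colourings $\chi_0$ and $\chi_1$ that both give $c$ the colour $0$ and $c'$ the colour $1$, with $\chi_0(i)\ne\chi_0(j)$ and $\chi_1(i')\ne\chi_1(j')$.

The nodes of layer $\ell$ are the pairs $(\ell,x)$ with $x\in\mathbb N$, and the root is $(0,0)$. At $(\ell,x)$ use $\chi_0$ if $x+1$ is even, and $\chi_1$ otherwise. Colour $0$ leads to the even one of $x,x+1$ in the next layer, and colour $1$ to the odd one.

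If $x+1$ is even, then $i$ and $j$ lead to $x$ and $x+1$ in some order, and $c$ leads from both to $x+1$. So the first test holds. If $x+1$ is odd, the second holds in the same way. There is a path with $x=0$ and a path with $x=\ell$, so the graph is wide. ∎

*Proof of Theorem 3.2.* In cases (b) and (c), apply Lemmas 17 and 16.

Let $E$ be symmetric and not a spine set. Among the words $u$ for which $E$ has a test $iu\approx jv$, choose a set $U$ of one or two words that together contain two different directions. Let $k$ be the largest direction in $U$, and put

$$
E_U=\{\,iu\approx ju\mid u\in U,\ 1\le i<j\le k\,\}.
$$

Lemma 17 applies to $E_U$, so the reduction of Lemma 16 works with these tests. It remains to express them by tests from $E$.

Give each symbol $f_\gamma$ an additional argument $z$ for each test $iu\approx ju$ of $E_U$. Replace that test by

$$
x_i|_u=z|_v\ \wedge\ x_j|_u=z|_v,
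$$

where $v$ is a word paired with $u$ in $E$. Both tests belong to $E$ by symmetry. All predicates otherwise ignore the additional arguments, and paths use only the directions $1,\dots,k$.

The new tests imply the old one, so soundness is unchanged. For completeness, when defining $t(y)$, take for $z$ a term that has $t(y\cdot i)|_u$ at position $v$. One padding symbol of large enough arity suffices to build it. If $t(y\cdot i)$ has no position $u$, take $z=\bot$. Then the new tests hold wherever the old one was used. ∎

## 8 Outlook

Algorithm 6 comes with no complexity bound, since the threshold in Lemma 12 is obtained non-constructively. We do not know whether the lower bound of Theorem 3.3 is tight.

Theorem 3 does not classify non-symmetric sets containing tests of unequal depth. Nor does it classify all level sets on three or more directions that lack brother tests. Outside its hypotheses, the spine condition remains sufficient for decidability, but we do not claim that it is necessary.

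Sections 3 and 4 use only two facts about tests: there are finitely many types, and the type at a node is computable from the label and the shape. Any relation with such types can therefore be added to spine programs. It remains open whether spine programs can also be combined with the recursion by deletions of [4], which we do not claim they subsume.
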